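# Polynomial Uniform Convergence over Convex Sets of Distributions: Common Brackets and Errorless Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F_n$ be a family of events on $\{0,1\}^n$ and let $\mathcal P_n$ be a closed convex set of distributions. We prove that relative frequencies converge to probabilities uniformly over $F_n$ and $\mathcal P_n$, with samples of polynomial size, iff $F_n$ is covered by $2^{\mathrm{poly}(n,1/\varepsilon)}$ brackets that have width at most $\varepsilon$ under all distributions of $\mathcal P_n$ at once. If the consistency problem of $F_n$ has polynomial-size circuits, the brackets can be computed by polynomial-size circuits. Quantitatively, if $t$-samples have expected Vapnik-Chervonenkis dimension at most a positive integer $d$ throughout $\mathcal P_n$, then $2^{O(n^2d)}$ brackets of width $20d/t$ suffice. The factor $n^2$ is optimal. For a single distribution the optimal factor is $n$, which gives a form of Sauer's lemma with the expected dimension in the exponent. We also determine the closed convex sets for which polynomial-sample learnability always implies polynomial uniform convergence.

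## 1 INTRODUCTION

In distribution-free PAC learning on $\{0,1\}^n$, three properties of a family of events coincide [Vapnik & Chervonenkis, 1971; Sauer, 1972; Blumer et al., 1989]: it is learnable from polynomial samples, its relative frequencies converge uniformly on polynomial samples, and it has at most $2^{\mathrm{poly}(n)}$ members. The third property explains the other two, since every event then has a short description.

Polynomial uniform convergence under a fixed distribution was introduced in [Bertoni et al., 1991]. That paper characterizes it by the expected Vapnik-Chervonenkis dimension of a random sample and asks whether it follows from learnability; see also [Bertoni et al., 1992]. The characterization does not tell us what convergent families look like. They can have doubly exponentially many members, so the explanation by short descriptions seems to be lost.

We recover this explanation for every closed convex set of distributions. The two classical settings are the extreme cases. Between them lie the $k$-wise independent distributions, the distributions of min-entropy at least $k$, and the total variation balls. Our results are the following.

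* Polynomial uniform convergence holds iff each event has a description of polynomial length that is **never wrong**, and is silent only on a set of small probability under **every** admissible distribution (Theorem 3.1).
* If polynomial-size circuits can decide whether a labelled sample is consistent with the family, these descriptions can be taken to be polynomial-size circuits. Nothing else is assumed about the complexity of the events or of the distributions.
* In the worst case, the description length is $\Theta(n^2)$ times the expected dimension for convex sets, and $\Theta(n)$ times it for a single distribution (Theorem 3.2 and Section 5).
* Learnability corresponds to short descriptions that may be wrong on a small set. This lets us answer the question of Bertoni et al. for each sequence of closed convex sets (Section 6).

Descriptions that are never wrong are known as brackets. Finite bracketing numbers imply uniform convergence [Blum, 1955; DeHardt, 1971], and on general spaces the converse fails. Under separability assumptions, bracketing numbers are finite for families of finite dimension [Adams & Nobel, 2010] and for families that converge under every distribution [van Handel, 2013]. Those brackets depend on the distribution, and their number cannot be bounded in terms of the dimension and the width. For learning, covers characterize the case of one distribution [Benedek & Itai, 1988], while separate covers for each distribution of a set do not suffice [Dudley et al., 1994].

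Our proofs draw on several known ideas.

* The greedy step of Lemma 4.3 is the fingerprint step of the container method, in particular of [Campos & Samotij, 2024].
* Potentials that count shattered sets were used for prediction with abstention, for families of finite dimension, in [Goel et al., 2023], and with weights in [Blanchard et al., 2026]. Related potentials yield Sauer-type bounds in [arXiv:2612.37345].
* Minimax followed by voting appears in [Aaronson & Drucker, 2010; Moran & Yehudayoff, 2016], and minimax over dense subdistributions in [Impagliazzo, 1995].
* Obtaining a weak predictor from a test that rejects random labels is a hybrid argument, as in [Vadhan, 2017].
* Distribution-free precursors of the result on circuits are in [Schapire, 1990; Amir et al., 1990].

Section 2 fixes the notation. Section 3 states the main theorem and Section 4 completes its proof. Section 5 settles the dependence on $n$, and Section 6 deals with learning.

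## 2 PRELIMINARY DEFINITIONS AND RESULTS

Let $X_n=\{0,1\}^n$ and $N=2^n$. Let $F_n$ be a nonempty family of boolean functions on $X_n$, which we identify with events. **Throughout, $\mathcal P_n$ is a nonempty closed convex set of distributions on $X_n$.** We drop the index $n$ when it is fixed. Logarithms are in base 2. The *upper probability* of $A\subseteq X$ is
$$\bar P(A)=\max_{P\in\mathcal P}P(A).$$

A $t$-sample from $P$ is a sequence $S=(x_1,\dots,x_t)$ of independent points with law $P$. We write $Sx$ for $S$ with the point $x$ appended, and put
$$\Pi^{(t)}=\max_{f\in F}\Big|\frac1t\sum_{i=1}^t f(x_i)-P(f)\Big|.$$

For $V\subseteq F$, let $\Delta(V,S)$ be the number of distinct restrictions of members of $V$ to $S$. A set $T$ is *shattered* by $V$ if $\Delta(V,T)=2^{|T|}$. In particular, the empty set is shattered iff $V\ne\emptyset$. Let $C(S)$ be the largest size of a subset of $S$ shattered by $F$. The parameter of [Bertoni et al., 1991], maximized over the admissible distributions, is
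$$M(n,t)=\max_{P\in\mathcal P_n}\ \mathbb E_{S\sim P^t}\,C(S)/t .$$

A *labelled sample* $R$ is a finite sequence of examples $(x,y)\in X\times\{0,1\}$. The set of members of $V$ that agree with $R$ is $V[R]$, or $V[x,y]$ for a single example. We call $R$ *consistent* if $F[R]\ne\emptyset$. It *forces* the label $y$ at $x$ if it is consistent and every member of $F[R]$ takes the value $y$ at $x$.

We use the minimax theorem for bilinear functions on compact convex sets, the Azuma-Hoeffding inequality, and the following facts.

* If $S$ has length $s$, then $\log\Delta(F,S)\le C(S)\log(es/C(S))$, where the right side is $0$ if $C(S)=0$ [Sauer, 1972].
* A binomial variable with integer mean $s$ is at least $s$ with probability at least $1/2$ [Kaas & Buhrman, 1980].
* (Chernoff bounds.) Let $Y$ be a sum of independent variables with values in $[0,1]$. If $\mathbb EY\le\tau/2$, then $\Pr\{Y\ge\tau\}\le e^{-\tau/6}$. If $\mathbb EY\ge2\tau$, then $\Pr\{Y<\tau\}\le e^{-\tau/4}$.

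The next lemma is a standard symmetrization.

**Lemma 2.1** *For a $t$-sample $S$ from any distribution, $\mathbb E\,C(S)/t\le4\,\mathbb E\,\Pi^{(t)}+2/\sqrt t$.*

*Proof.* Let $\sigma_1,\dots,\sigma_t$ be independent random signs. Choose one index for each point of a largest shattered subset of $S$. Looking only at the signs of these indices, choose $f\in F$ that equals 1 exactly at those with positive sign. The other indices contribute zero on average, so
$$\tfrac12\mathbb E\,C(S)\le\mathbb E\max_f\sum_i\sigma_if(x_i)\le\mathbb E\max_f\Big|\sum_i\sigma_i\big(f(x_i)-P(f)\big)\Big|+\sqrt t .$$
By Jensen's inequality, the last expectation does not decrease when $P(f)$ is replaced by $f(x_i')$, where $(x_i')$ is an independent sample. The signs can then be removed by symmetry, and the triangle inequality gives the bound $2t\,\mathbb E\,\Pi^{(t)}$. ∎

## 3 COMMON BRACKETS AND POLYNOMIAL UNIFORM CONVERGENCE

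**Definition 3.1** *The family $\{(X_n,\mathcal P_n,F_n)\}_{n\ge1}$* converges polynomially *if there is a polynomial $p$ such that $\Pr\{\Pi^{(t)}>\varepsilon\}\le\delta$ for all $n$, all $P\in\mathcal P_n$, all $\varepsilon,\delta\in(0,1)$ and all $t\ge p(n,1/\varepsilon,1/\delta)$.*

An *adaptive source* is a random sequence $x_1,\dots,x_t$ in which the conditional law $P_i$ of $x_i$, given the earlier points, always belongs to $\mathcal P_n$. Polynomial convergence for adaptive sources is defined in the same way, with $\frac1t\sum_iP_i(f)$ in place of $P(f)$.

**Definition 3.2** *A* bracket *is a pair of boolean functions $g^-\le g^+$ on $X_n$. It* contains *$f$ if $g^-\le f\le g^+$ at every point. Its* gap *is the set $\{g^-\ne g^+\}$, and its* width *is the upper probability of its gap. We denote by $B_n(\varepsilon)$ the least number of brackets of width at most $\varepsilon$ that together contain all of $F_n$.*

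We say that the *consistency problem has polynomial-size circuits* if circuits of size $\mathrm{poly}(n,s)$ decide whether a labelled sample of $s$ examples is consistent with $F_n$.

**Theorem 3.1** *For closed convex sets $\mathcal P_n$, the following conditions are equivalent.*

*C1. The family converges polynomially.*

*C2. There is a polynomial $\psi$ such that $M(n,t)\le\varepsilon$ whenever $t\ge\psi(n,1/\varepsilon)$.*

*C3. $\log B_n(\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*

*C4. The family converges polynomially for adaptive sources.*

*If the consistency problem has polynomial-size circuits, they are also equivalent to:*

*C5. There is a polynomial $q$ such that, for all $n$ and $\varepsilon$, every $f\in F_n$ lies in a bracket of width at most $\varepsilon$ whose two functions have circuits of size at most $q(n,1/\varepsilon)$.*

For a single distribution, the equivalence of C1 and C2 is due to [Bertoni et al., 1991]. Convexity cannot be dropped: if $\mathcal P_n$ consisted of the point masses and $F_n$ of all events, we would have $\Pi^{(t)}=0$ and $B_n(1/2)=2^{N}$.

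The substance of the theorem lies in the following finite statement.

**Theorem 3.2** *Let $\mathcal P$ be closed and convex, and let $t,d$ be positive integers with $tM(n,t)\le d$. Put $\varepsilon=20d/t$ and $\tau=6(n+1)$.*

*(i) $\log B_n(\varepsilon)\le5040\,(n+1)(n+2)\,d$.*

*(ii) For every $f\in F$ there is a list of at most $720(n+1)d$ consistent labelled samples, each of at most $260d$ examples, with two properties:*

* *at every point $x$, fewer than $\tau$ entries of the list force the label $1-f(x)$;*
* *outside a set of upper probability at most $\varepsilon$, at least $\tau$ entries force the label $f(x)$.*

*Proof of Theorem 3.1 from Theorem 3.2.*

* C1 ⇒ C2. Use Definition 3.1 with both parameters equal to $\varepsilon/16$, which gives $\mathbb E\,\Pi^{(t)}\le\varepsilon/8$. If also $t\ge16/\varepsilon^2$, Lemma 2.1 gives $M(n,t)\le\varepsilon$.

* C2 ⇒ C3. Take $t=\lceil\max\{\psi(n,40/\varepsilon),40/\varepsilon\}\rceil$ and $d=\lfloor tM(n,t)\rfloor+1$. Then $20d/t\le\varepsilon$ and $d\le t+1$, so (i) applies.

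* C3 ⇒ C4. If $f$ lies in a bracket of width at most $\varepsilon/2$, then
$$\sum_i\big(f(x_i)-P_i(f)\big)\le\sum_i\big(g^+(x_i)-P_i(g^+)\big)+\varepsilon t/2,$$
and the symmetric lower bound holds with $g^-$. The sum on the right is a martingale whose increments lie, conditionally on the past, in intervals of length 1. Hence the uniform deviation exceeds $\varepsilon$ with probability at most $2B_n(\varepsilon/2)e^{-\varepsilon^2t/2}$.

* C4 ⇒ C1. Independent samples are adaptive sources.

* C2 ⇒ C5. Take the list of (ii), with $t$ and $d$ as above. Let $g^-(x)=1$ iff at least $\tau$ entries force 1 at $x$, and let $g^+(x)=0$ iff at least $\tau$ entries force 0. This bracket contains $f$ and has width at most $\varepsilon$. A consistent sample forces $y$ at $x$ iff appending $(x,1-y)$ makes it inconsistent. Thus $g^-$ and $g^+$ are thresholds of polynomially many consistency tests.

* C5 ⇒ C3. Count the circuits. ∎

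## 4 PROOF OF THE MAIN THEOREM

We now prove Theorem 3.2. If $\varepsilon>1$, the bracket $(0,1)$ and the empty list suffice. Assume therefore that $\varepsilon\le1$, put $s=20d=\varepsilon t$, and let
$$\mathcal Q=\{\text{distributions }Q\ :\ \varepsilon Q\le P\text{ pointwise for some }P\in\mathcal P\}.$$
This set is nonempty, compact and convex. If $P\in\mathcal P$ and $P(\Gamma)\ge\varepsilon$, then $P$ conditioned on $\Gamma$ belongs to $\mathcal Q$. Consequently,
$$\text{if no }Q\in\mathcal Q\text{ is concentrated on }\Gamma,\text{ then }\bar P(\Gamma)\le\varepsilon.\tag{1}$$

**Lemma 4.1** *For an $s$-sample $S$ from any $Q\in\mathcal Q$, $\mathbb E\log\Delta(F,S)\le s/2$.*

*Proof.* Let $\varepsilon Q\le P\in\mathcal P$. Draw a $t$-sample from $P$ and keep each of its points $x$ independently with probability $\varepsilon Q(x)/P(x)$. The number of points kept is binomial with mean $s$. Given that number, the points kept are independent with law $Q$.

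With probability at least $1/2$, at least $s$ points are kept. Hence $d\ge\frac12\mathbb E\,C(S)$, that is, $\mathbb E\,C(S)\le s/10$. The function $c\mapsto c\log(es/c)$ is concave and increasing on $[0,s]$, so Sauer's lemma gives
$$\mathbb E\log\Delta(F,S)\le\frac s{10}\log(10e)<\frac s2.\qquad∎$$

A *vote* is a function $v:X\times\{0,1\}\to[0,1]$, where $v(x,y)$ is read as evidence against the label $y$ at $x$. The next lemma builds a bracket out of random votes. Its first hypothesis concerns every point, while its second only concerns an average.

**Lemma 4.2** *Let $f\in F$, let $\mathcal W$ be a finite set of votes, and let $1/\gamma$ be a positive integer. Suppose that for each $Q\in\mathcal Q$ there is a random $v\in\mathcal W$ such that*

*(a) $\mathbb E\,v(x,f(x))\le\gamma$ for every $x\in X$;*

*(b) $\mathbb E\,[v(x,0)+v(x,1)]\ge6\gamma$ when $x$ has law $Q$ and is independent of $v$.*

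*Then there is a list of $L=3(n+1)/\gamma$ votes from $\mathcal W$ whose sum $Y$ satisfies*
$$Y(x,f(x))<\tau\ \text{ for all }x,\qquad \bar P\{x:Y(x,1-f(x))<\tau\}\le\varepsilon .$$

*Proof.* The laws on $\mathcal W$ that satisfy (a) form a compact convex set, which does not depend on $Q$. For each $Q\in\mathcal Q$, one of them satisfies
$$\mathbb E_{x\sim Q}\,\mathbb E\,v(x,1-f(x))\ge5\gamma.$$
By the minimax theorem, a single law $\mu$ satisfies (a) and this inequality for all $Q\in\mathcal Q$.

Let $\Gamma=\{x:\mathbb E_\mu v(x,1-f(x))<4\gamma\}$. No $Q\in\mathcal Q$ is concentrated on $\Gamma$, so $\bar P(\Gamma)\le\varepsilon$ by (1).

Draw $L$ votes independently from $\mu$. For every $x$, the sum $Y(x,f(x))$ has mean at most $\gamma L=\tau/2$. For $x\notin\Gamma$, the sum $Y(x,1-f(x))$ has mean at least $2\tau$. Each of these at most $2^{n+1}$ sums falls on the wrong side of $\tau$ with probability at most $e^{-(n+1)}$. So for some outcome none of them does. ∎

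Hypothesis (a) will come from the following observation.

**Lemma 4.3** *Let $\Phi$ map the nonempty subsets of $F$ to $[0,b]$, and let $f\in F$ and $\gamma>0$. There is a sample $K$ of at most $b/\gamma$ examples, labelled by $f$, such that $V=F[K]$ satisfies*
$$\Phi(V)-\Phi(V[x,f(x)])\le\gamma\quad\text{for every }x\in X .$$

*Proof.* Start with $K$ empty. As long as some $x$ violates the inequality, append $(x,f(x))$ to $K$. The set $F[K]$ always contains $f$, and each step lowers $\Phi(F[K])$ by more than $\gamma$. ∎

*Proof of Theorem 3.2 (i).* Let $\mathcal W$ consist of the votes
$$v(x,y)=1-\frac{\Delta(V[x,y],S)}{\Delta(V,S)},\qquad V=F[K],$$
where $K$ is consistent and has at most $6s$ examples, and $S$ has fewer than $s$ points. Then
$$|\mathcal W|\le(2N+1)^{6s}(N+1)^s\le2^{7s(n+2)}.$$

Fix $f\in F$ and $Q\in\mathcal Q$, and put $\gamma=1/12$. Let $S$ be a sample from $Q$ whose length is uniform on $\{0,\dots,s-1\}$, and let $\Phi(V)=\mathbb E\log\Delta(V,S)$. By Lemma 4.1, $0\le\Phi\le s/2$. Lemma 4.3 gives $K$ with at most $6s$ examples. Put $V=F[K]$, and take the vote defined by this fixed $K$ and the random $S$.

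Since $1-u\le\log(1/u)$ on $(0,1]$, we have for every $x$
$$\mathbb E\,v(x,f(x))\le\Phi(V)-\Phi(V[x,f(x)])\le\gamma .$$
This is (a).

For (b), put $u=\Delta(V,Sx)/\Delta(V,S)\in[1,2]$. We have $\Delta(V[x,0],S)+\Delta(V[x,1],S)=\Delta(V,Sx)$, and $\log u\ge u-1$ on $[1,2]$. Therefore
$$v(x,0)+v(x,1)=2-u\ge1-\log u .$$
When $x$ has law $Q$, the average over the length of $S$ telescopes. With $S'$ an $s$-sample from $Q$, it gives
$$\mathbb E\log u=\frac1s\,\mathbb E\log\Delta(V,S')\le\frac12.$$
As $6\gamma=1/2$, (b) holds.

Lemma 4.2 now gives $36(n+1)$ votes with sum $Y$. Put $g^-(x)=1$ iff $Y(x,0)\ge\tau$, and $g^+(x)=0$ iff $Y(x,1)\ge\tau$. This bracket contains $f$, has width at most $\varepsilon$, and is determined by the list of votes. Since $\mathcal W$ does not depend on $f$,
$$\log B_n(\varepsilon)\le36(n+1)\cdot7s(n+2)=5040(n+1)(n+2)d.\qquad∎$$

*Proof of Theorem 3.2 (ii).* For a labelled sample $R$, let $v_R(x,y)=1$ if $R$ forces $1-y$ at $x$, and $v_R(x,y)=0$ otherwise. Let $\mathcal W$ consist of the votes $v_R$ for which $R$ has at most $13s$ examples.

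Fix $f\in F$ and $Q\in\mathcal Q$, and put $\gamma=1/(12s)$. Let $R_j$ be a $j$-sample from $Q$ with independent uniform labels, and let $R=R_j$ with $j$ uniform on $\{0,\dots,s-1\}$. Apply Lemma 4.3 to $\Phi(V)=\Pr\{V[R]\ne\emptyset\}$. We obtain $K$ with at most $12s$ examples. Put $V=F[K]$. The vote of the concatenation of $K$ and $R$ is
$$v(x,y)=\mathbf 1\{V[R]\ne\emptyset\}-\mathbf 1\{V[x,y][R]\ne\emptyset\}.$$
Thus $\mathbb E\,v(x,f(x))=\Phi(V)-\Phi(V[x,f(x)])\le\gamma$, which is (a).

Put $p_j=\Pr\{V[R_j]\ne\emptyset\}$, so that $p_0=1$. When $x$ has law $Q$,
$$\mathbb E\,[v(x,0)+v(x,1)]=\frac2s\sum_{j=0}^{s-1}(p_j-p_{j+1})=\frac2s(1-p_s).$$
Here $p_s=2^{-s}\,\mathbb E\,\Delta(V,S')$ for an $s$-sample $S'$ from $Q$. By convexity, $2^{u-s}\le2^{-s}+u/s$ for $u\in[0,s]$. Lemma 4.1 therefore gives $p_s\le2^{-s}+1/2\le3/4$. The displayed expectation is at least $1/(2s)=6\gamma$, which is (b).

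Lemma 4.2 gives $36s(n+1)=720(n+1)d$ labelled samples, each of at most $13s=260d$ examples. The inconsistent ones have vote zero and can be discarded. ∎

This completes the proof of Theorem 3.1.

## 5 THE DEPENDENCE ON $n$

In the distribution-free case, Sauer's lemma gives descriptions of $O(nd)$ bits, where $d$ is the dimension of $F$. One might therefore suspect that the second factor $n$ in Theorem 3.2 is an artifact of the proof. We show that it is necessary, even if the constant 20 is replaced by any other.

**Theorem 5.1** *For each $\eta>0$ there are integers $t_0,m_0$ with the following property. Let $m\ge m_0$ be a multiple of 4, let $k$ be a power of 2, and put $n=m+\log k$. There are a closed convex set $\mathcal P$ and a family $F$ on $X_n$ with*
$$M(n,kt_0)\le\eta,\qquad\log B_n(1/2)\ge km^2/100 .$$

For $k\le2^m$ and $t=kt_0$, the lower bound is at least $n^2t/(400t_0)$.

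*Proof.* Equip $W=\mathbb F_2^m$ with a nondegenerate alternating bilinear form. Let $F_0$ be the family of subspaces of dimension $m/2$ on which the form vanishes. Let $\mathcal P_0$ be the set of distributions on $W$ whose point masses are at most $1/J$, where $J=2^{3m/4}$.

Regard $X_n$ as $k$ disjoint copies of $W$, called blocks. A member of $F$ consists of one member of $F_0$ in each block. A member of $\mathcal P$ chooses a block uniformly and then a point according to a member of $\mathcal P_0$, which may depend on the block. The set $\mathcal P$ is closed and convex.

*The bound on $M$.* The matrix $\chi(x,y)=(-1)^{\langle x,y\rangle}$ has operator norm $2^{m/2}$. So for independent $x,y$ with law $P\in\mathcal P_0$, and functions $|\alpha|,|\beta|\le1$,
$$|\mathbb E\,\alpha(x)\beta(y)\chi(x,y)|\le2^{m/2}\sum_xP(x)^2\le2^{-m/4}.$$
For $j$ independent points, expand the product $\prod_{a<b}(1+\chi(x_a,x_b))/2$. Each nonconstant monomial has the form above once all but two suitable points are fixed. Hence the $j$ points are pairwise orthogonal with probability at most $2^{-j(j-1)/2}+2^{-m/4}$.

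The points of a set shattered by $F_0$ are pairwise orthogonal. Take $t_0=2^r$ and $j=2r+3$. For large $m$, a $t_0$-sample contains a shattered set of size $j$ with probability at most
$$t_0^j\big(2^{-j(r+1)}+2^{-m/4}\big)=2^{-j}+t_0^j2^{-m/4}\le1/t_0 .$$
The expected size of its largest shattered subset is then at most $j$.

A $kt_0$-sample from a member of $\mathcal P$ puts $t_0$ points in each block on average. Splitting these into groups of $t_0$ points, with one group possibly smaller, shows that each block contributes at most $2j$ to $\mathbb E\,C(S)$. Thus $M(n,kt_0)\le(4r+6)/2^r$, which is at most $\eta$ for large $r$.

*The bound on $B_n$.* Consider a bracket of width at most $1/2$ that contains a member of $F$. The upper probability of its gap is the average of $\min\{1,\ell/J\}$ over the blocks, where $\ell$ is the number of gap points in the block. So $\ell<J$ in at least $k/2$ blocks. In such a block, the set $U=\{g^+=1\}$ has at most $J+2^{m/2}\le2J$ points.

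Generate a random member of $F_0$ by choosing basis vectors $w_1,\dots,w_{m/2}$ in turn. Each is uniform among the vectors that are orthogonal to the earlier ones and lie outside their span. There are $2^{m-i}-2^i\ge2^{m-i-1}$ choices for $w_{i+1}$, so it lies in $U$ with conditional probability at most $2^{-(m/4-2-i)}$. Multiplying over $0\le i<m/4-2$, the subspace lies in $U$ with probability at most
$$2^{-(m/4-2)(m/4-1)/2}\le2^{-m^2/50}$$
for large $m$.

Make this choice independently in all blocks. Each bracket of width at most $1/2$ contains the resulting member of $F$ with probability at most $2^{-km^2/100}$, and the bound follows. ∎

For a single distribution the second factor $n$ disappears. The proof needs a different argument.

**Theorem 5.2** *If $\mathcal P=\{P\}$, then for every $t\ge1$*
$$\log B_n\big(2M(n,t)\big)\le(6n+12)\,t\,M(n,t).$$

When $P$ is uniform and $t\to\infty$, this is Sauer's bound on $|F|$ up to a constant factor in the exponent.

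*Proof.* Write $M=M(n,t)$, $z=6\sqrt{N+1}$ and $\theta=2/z$. Then $\theta\le1/3$ and $9\theta^2=1/(N+1)$. Let $Z(V,S)$ be the sum of $z^{|T|}$ over the sets $T$ of points of $S$ that are shattered by $V$. For nonempty $V$ and a $(t-1)$-sample $S$ from $P$, put
$$\Phi(V)=\mathbb E\log Z(V,S),\qquad G(V)=2^{4\Phi(V)}\ge1,$$
and put $G(\emptyset)=0$.

We show by induction on $|V|$ that at most $G(V)$ brackets of width at most $2M$ cover $V$. The theorem follows, because
$$Z(F,S)\le(1+Nz)^{C(S)}\le(8N^{3/2})^{C(S)}\quad\text{and}\quad\mathbb E\,C(S)\le tM.$$
The empty family needs no bracket, so let $V\neq\emptyset$.

*A candidate gap.* Put $\rho(x,S)=Z(V,S)/Z(V,Sx)\in(0,1]$ and $r(x)=\mathbb E_S\,\rho(x,S)$. For a $t$-sample $S'$, let $S'_i$ be $S'$ without its $i$-th entry. A set $T$ counted in $Z(V,S')$ is missing from $Z(V,S_i')$ for at most $|T|$ values of $i$. Hence
$$\sum_{i=1}^t\Big(1-\frac{Z(V,S'_i)}{Z(V,S')}\Big)\le C(S').$$
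Taking expectations gives $\mathbb E_{x\sim P}(1-r(x))\le M$. So the set $A=\{x:r(x)<1/2\}$ has $P(A)\le2M$.

*Splitting outside $A$.* Fix $x\notin A$. If $T$ is shattered by both $V[x,0]$ and $V[x,1]$, then $x\notin T$ and $V$ shatters $T\cup\{x\}$. Therefore
$$Z(V[x,0],S)+Z(V[x,1],S)\le Z(V,S)+Z(V,Sx)/z.\tag{2}$$
Put $w_y=Z(V[x,y],S)/Z(V,S)$ and $a_y=\mathbb E_S[\rho w_y]/r(x)$. Both lie in $[0,1]$, and (2) gives $a_0+a_1\le1+\theta$.

If $V[x,y]\neq\emptyset$, Jensen's inequality for the law of $S$ reweighted by $\rho/r(x)$ gives
$$\Phi(V)-\Phi(V[x,y])=\mathbb E\log\frac1{w_y}\ge\mathbb E\Big[\rho\log\frac1{w_y}\Big]\ge r(x)\log\frac1{a_y}\ge\frac12\log\frac1{a_y}.$$
Thus, whether or not $V[x,y]$ is empty,
$$G(V[x,y])\le a_y^2\,G(V).\tag{3}$$

*First case: some $x\notin A$ has $a_0,a_1\ge3\theta$.* Both $V[x,0]$ and $V[x,1]$ are then nonempty, and so both are proper subsets of $V$. Let $a\le b$ be the two values. Since $a\le(1+\theta)/2\le2/3$,
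$$a^2+b^2\le a^2+b\le1+\theta-a(1-a)\le1+\theta-a/3\le1 .$$
By (3), the covers of $V[x,0]$ and $V[x,1]$ given by induction have at most $G(V)$ brackets in total.

*Second case: every $x\notin A$ has a label $y(x)$ with $a_{y(x)}<3\theta$.* By (3), $G(V[x,y(x)])\le G(V)/(N+1)$, so these are proper subsets of $V$. The bracket with gap $A$ and value $1-y(x)$ outside $A$ contains every member of $V$ that belongs to none of them.

If all these subsets are empty, that bracket suffices. Otherwise $G(V)\ge N+1$, and by induction we need at most $1+N\,G(V)/(N+1)\le G(V)$ brackets. ∎

The remaining factor $n$ is needed even at constant width. The example is a variant of the construction of [Alon et al., 1987] used in [van Handel, 2013].

Let $q\ge8$ and $k\le q$ be powers of 2, and give $k$ copies of the plane $\mathbb F_q^2$ the uniform distribution. Let an event consist of one nonvertical line in each copy. The dimension is at most $2k$, so $t=16k$ gives $2M\le1/4$ and $tM\le2k$.

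If a bracket of width at most $1/4$ contains an event, then $\{g^+=1\}$ has density at most $1/2+1/q\le3/4$ in at least half of the copies. The points of a random line have pairwise independent uniform ordinates. By Chebyshev's inequality, the line lies in such a set with probability at most $4/q$. Hence $\log B_n(1/4)\ge\frac k2\log(q/4)=\Omega(nk)$.

## 6 PAC LEARNING OVER CONVEX SETS OF DISTRIBUTIONS

A family is *polynomial-sample learnable* if there is a deterministic rule with the following property. It receives $n,\varepsilon,\delta$ and a sample of size $\mathrm{poly}(n,1/\varepsilon,1/\delta)$, drawn from an unknown $P\in\mathcal P_n$ and labelled by an unknown $f\in F_n$. With probability at least $1-\delta$, it outputs a boolean function $g$ with $P\{g\ne f\}\le\varepsilon$. Its running time is unrestricted.

An *$\varepsilon$-cover* is a set of boolean functions that contains, for each $f\in F_n$, some $g$ with $\bar P_n\{g\ne f\}\le\varepsilon$. The usual minimax argument extends the theorem of [Benedek & Itai, 1988] as follows.

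**Theorem 6.1** *For closed convex sets $\mathcal P_n$, a family is polynomial-sample learnable iff it has $\varepsilon$-covers of size $2^{\mathrm{poly}(n,1/\varepsilon)}$.*

*Proof.* Given such covers, output a member of an $(\varepsilon/3)$-cover with the fewest errors on the sample. By Hoeffding's inequality, a polynomial sample estimates the errors of all members within $\varepsilon/3$ with probability at least $1-\delta$. The output then has error at most $\varepsilon$.

Conversely, let $H$ be the set of possible outputs of the rule at accuracy $\varepsilon/4$ and $\delta=1/2$. If the rule uses $t$ examples, then $|H|\le(2N)^t$. Fix $f$. For each $P\in\mathcal P$, some $g\in H$ has error at most $\varepsilon/4$. By the minimax theorem, some law $\mu$ on $H$ has expected error at most $\varepsilon/4$ under every $P\in\mathcal P$.

The set $\Gamma=\{x:\mu\{g:g(x)\ne f(x)\}>1/4\}$ therefore has $\bar P(\Gamma)\le\varepsilon$. At a point outside $\Gamma$, the majority of $8n+1$ independent draws from $\mu$ is wrong with probability at most $e^{-n}$. So some such majority agrees with $f$ at all points outside $\Gamma$. These majorities form an $\varepsilon$-cover of size at most $|H|^{8n+1}$. ∎

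By Theorems 3.1 and 6.1, the question whether learnability implies polynomial convergence is the question whether small covers yield small systems of brackets. We can now say when they always do. Let
$$\Lambda_n(\theta)=\{x:\bar P_n(\{x\})<\theta\}$$
be the set of points that have mass less than $\theta$ under every admissible distribution.

**Theorem 6.2** *For a sequence of closed convex sets $\mathcal P_n$, the following are equivalent.*

*(a) For every choice of the $F_n$, polynomial-sample learnability implies polynomial convergence.*

*(b) There is a positive polynomial $p$ such that $\bar P_n\big(\Lambda_n(1/p(n,1/\varepsilon))\big)\le\varepsilon$ for all $n$ and all $\varepsilon\in(0,1)$.*

*Proof.* Assume (b), put $\theta=1/p(n,1/\varepsilon)$, and take a $(\theta/2)$-cover given by Theorem 6.1. If $\bar P_n\{g\ne f\}\le\theta/2$, then $g=f$ outside $\Lambda_n(\theta)$. So $f$ lies in the bracket that has gap $\Lambda_n(\theta)$ and equals $g$ elsewhere. This proves C3, and hence (a).

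Assume that (b) fails. For each $j\ge2$ there are $n_j$ and $\varepsilon_j$ such that
$$\bar P_{n_j}(\Lambda_{n_j}(\theta_j))>\varepsilon_j,\qquad\text{where }\theta_j=(3n_j/\varepsilon_j)^{-2j}.$$
For fixed $n$, the set $\Lambda_n(\theta)$ has upper probability zero once $\theta$ is small enough. Since $\theta_j\to0$, we may pass to a subsequence in which the $n_j$ are distinct.

Put $k_j=\lfloor(3n_j/\varepsilon_j)^j\rfloor$, so that $k_j\ge8/\varepsilon_j$ and $\theta_j\le k_j^{-2}$. Let $F_{n_j}$ consist of the subsets of $\Lambda_{n_j}(\theta_j)$ with at most $k_j$ points. For all other $n$, let $F_n=\{\emptyset\}$.

Every member of $F_{n_j}$ has upper probability at most $1/k_j$. For $\varepsilon\ge1/k_j$, the empty event alone is therefore an $\varepsilon$-cover. For $\varepsilon<1/k_j$, we have $\log|F_{n_j}|\le(n_j+1)k_j\le(n_j+1)/\varepsilon$. Hence the family is polynomial-sample learnable.

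Now draw a $k_j$-sample from an admissible distribution that gives $\Lambda_{n_j}(\theta_j)$ mass greater than $\varepsilon_j$. The sample points in that set form an event of $F_{n_j}$ of probability at most $\varepsilon_j/8$. By Chebyshev's inequality, its relative frequency exceeds $\varepsilon_j/2$ with probability greater than $1/2$. Since $k_j$ outgrows every polynomial in $n_j$ and $1/\varepsilon_j$, the family does not converge polynomially. ∎

Condition (b) holds trivially for the set of all distributions. For a single distribution, it says that all but $\varepsilon$ of the mass lies on polynomially many points.

## 7 CONCLUSIONS AND OPEN PROBLEMS

For every closed convex set of distributions on $\{0,1\}^n$, polynomial uniform convergence and polynomial-sample learnability are both equivalent to the existence of short descriptions. Descriptions that may err on a small set correspond to learnability. Descriptions that may be silent on a small set, but never err, correspond to uniform convergence. The latter can be evaluated by polynomial-size circuits whenever consistency can be decided by such circuits.

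The circuits of C5 are obtained nonuniformly. We do not know whether they can be learned in polynomial time from arbitrary counterexamples, given only a consistency test and a sampler for a single distribution. We also do not know whether the factor $n^2$ that arises in the proof of Theorem 6.1 is necessary for covers, as it is for brackets.
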